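# WORST-CASE RATES FOR THE MAXIMUM LIKELIHOOD ESTIMATOR IN THE CONVOLUTION MODEL: SMOOTHNESS VERSUS SHAPE OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convolution model with the kernel and the mixing distribution supported in $[0,1]$. For an $\alpha$-Hölder kernel, $\alpha>0$, the maximum likelihood estimator has Hellinger risk $O(n^{-(\alpha+1)/(2\alpha+4)})$, uniformly in the mixing distribution. If the derivative of the kernel of order $r-1\le\alpha$ is piecewise monotonic, $\alpha$ may be replaced by $\alpha+r$. In each class there is a kernel for which no estimator has a better exponent. Hence the rate $n^{-3/8}$ proposed by S. van de Geer holds throughout a class exactly when $\alpha+r\ge2$, and it fails for some Lipschitz kernels. The main tool is a Hellinger analogue of the Ball–Pajor theorem, which needs no lower bound on the densities.

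**Keywords:** maximum likelihood estimator, convolution model, Hellinger distance, entropy of convex hulls, minimax rate.

**Mathematics Subject Classification:** 62G07, 62G20, 41A46.

## 1. INTRODUCTION

Let $\mathcal K=\{k_y:y\in\mathcal Y\}$ be a known family of densities on a $\sigma$-finite measure space $(\mathcal X,\mathcal A,\mu)$, with $\mathcal Y$ Polish and $k_y(x)$ jointly measurable. We observe an independent sample $X_1,\dots,X_n$ from a density $f_0$ in
$$\mathcal F=\Big\{f_\theta=\int k_y\,d\theta(y):\ \theta\text{ a probability measure on }\mathcal Y\Big\}.$$
By a maximum likelihood estimator (MLE) we mean any estimator $\hat f_n\in\mathcal F$ whose log-likelihood is within 1 of the supremum. The loss is the Hellinger distance, given by $h^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2d\mu$. In the *convolution model*, $k_y=k_0(\cdot-y)$ for a bounded density $k_0$ on $\mathbb R^d$ vanishing outside $[0,1]^d$. Here $\mathcal Y=[0,1]^d$, and $\mu$ is the Lebesgue measure on $[0,2]^d$.

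For the kernels $2x$ and $3-12x(1-x)$ on $[0,1]$, van de Geer [5, 6] stated the rate $n^{-3/8}(\log n)^{1/8}$. It rested on covering numbers of order $\delta^{-1}$ for $\mathcal K$. Majerski [8] observed that the jumps of these kernels rule out that order, and he proved the rate $n^{-1/3}(\log n)^{1/6}$.

Does the exponent $3/8$ return when the jumps are removed? For a Lipschitz kernel the disputed covering bound is true, even in the supremum norm. We show that the exponent can nevertheless be $1/3$, and we determine what smoothness and shape each contribute to the rate.

For $\alpha>0$, let $\mathrm{Lip}_\alpha$ be the space of functions on $\mathbb R^d$ with bounded derivatives up to order $\lceil\alpha\rceil-1$, those of the highest order being Hölder with exponent $\alpha+1-\lceil\alpha\rceil$. Let $\mathrm{Lip}_0$ consist of the bounded functions. We call a bounded function on $\mathbb R$ *piecewise monotonic* if it is monotonic on each component of the complement of a finite set, and each of its values lies between the corresponding one-sided limits. The class of kernels $\mathcal M(\alpha,r)$ is defined in two cases.

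- For $r=0$, $\alpha>0$ and $d\ge1$, it consists of all kernels in $\mathrm{Lip}_\alpha$.
- For an integer $r\ge1$, $\alpha\ge r-1$ and $d=1$, it consists of the kernels in $\mathrm{Lip}_\alpha$ for which $k_0^{(r-1)}$ is piecewise monotonic. For $r\ge2$, any version of this derivative may be used.

Put
$$\beta=1+\frac{\alpha+r}{d},\qquad \tau_n=n^{-\beta/(2\beta+2)}.$$
Let $\Theta_0$ be the set of distributions on $[0,1]^d$ having a continuous density with values in $[1/2,3/2]$.

**Theorem 1.** *Consider the convolution model, with $(\alpha,r,d)$ as in either case above.*

(a) *For every $k_0\in\mathcal M(\alpha,r)$ there is a constant $C$ such that, for all $n$,*
$$\sup_\theta\mathbb E_\theta\,h(\hat f_n,f_\theta)\le C\tau_n .$$

(b) *For every positive sequence $\varepsilon_n\to0$ there is a kernel $k_0\in\mathcal M(\alpha,r)$ with the following property. For any estimators $\tilde f_n$, some fixed $\theta\in\Theta_0$ satisfies*
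$$\limsup_{n\to\infty}\mathbb P_\theta\big(h(\tilde f_n,f_\theta)\ge\varepsilon_n\tau_n\big)\ge\tfrac12 .$$

(c) *There are $k_0\in\mathcal M(\alpha,r)$ and $c,\kappa>0$ such that, for all large $n$,*
$$\inf_{\tilde f_n}\sup_{\theta\in\Theta_0}\mathbb P_\theta\big(h(\tilde f_n,f_\theta)\ge c\,\tau_n(\log n)^{-\kappa}\big)\ge\tfrac12 .$$

Thus each order of shape is worth one derivative. Some cases with $d=1$ are listed below.

| Class of kernels | $(\alpha,r)$ | $\tau_n$ |
|---|---|---|
| piecewise monotonic, jumps allowed | $(0,1)$ | $n^{-1/3}$ |
| Lipschitz | $(1,0)$ | $n^{-1/3}$ |
| Lipschitz and piecewise monotonic | $(1,1)$ | $n^{-3/8}$ |
| with a Lipschitz derivative | $(2,0)$ | $n^{-3/8}$ |
| Lipschitz and piecewise convex or concave | $(1,2)$ | $n^{-2/5}$ |

These are worst cases, and an individual kernel may admit a faster rate. For piecewise polynomial kernels we find the minimax rate up to a constant. For the two kernels of [8] it is $n^{-1/3}$, and the MLE attains it uniformly over all $\theta$.

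The closest earlier result is the general theorem of [5], which combines the entropy bound of Ball and Pajor [1] with a truncation of the small values of $f_0$. That method also gives the exponent $3/8$ for Laplace mixtures in [9, 12]. Siegel and Xu [10] bounded the $L_2$-entropy of convex hulls of $\alpha$-smooth families with the exponent $2d/(2\alpha+d)$. In the Hellinger distance we obtain $2d/(\alpha+d)$, so zeros of the kernel can cost half of its smoothness. Compton et al. [3] bounded the local Hellinger entropy of the convex hull of finitely many arbitrary densities by a multiple of their number. The rate $n^{-r/(2r+1)}$, which Theorem 1 gives for $\alpha=r-1$, is known for $r$-monotone densities [4]. For the uniform kernel, the model is that of current status data, where the rate $n^{-1/3}$ is classical [6].

The rest of this section contains two general tools. Part (a) is proved in Sections 2 and 3, and parts (b) and (c) in Section 4. Section 5 treats piecewise polynomial kernels.

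We write $\|\cdot\|_Q$ for the norm of $L_2(Q)$. The least number of closed $L_2(Q)$-balls of radius $\delta$ covering a class $\mathcal G$ is $N(\delta,\mathcal G,Q)$, and $H=\log N$. The absolutely convex hull of $\mathcal G\cup\{0\}$ is $\operatorname{aconv}(\mathcal G)$, and $\mathcal F^{1/2}=\{\sqrt f:f\in\mathcal F\}$. Positive constants $c,C$ may change between occurrences. They may depend on the model, but not on $n$, $\theta$ or the measures $Q,R$. For a finite measure $R$ on $\mathcal X$, of any total mass, put
$$\mathcal Y_R=\Big\{y:\int k_y\,dR\le1\Big\},\qquad\mathcal K_R=\{k_y:y\in\mathcal Y_R\}.$$

**Theorem 2.** *Let $\mu$ be finite and $k_y\le B$ for all $y$. Suppose that, for some $A$ and $0<\gamma<2$,*
$$H(\delta,\operatorname{aconv}(\mathcal K_R),R)\le A\delta^{-\gamma}\quad\text{for all finite }R\text{ and all }\delta>0.\tag{1}$$
*Then*
$$H(\delta,\mathcal F^{1/2},Q)\le C\delta^{-\gamma}\quad\text{for all probability measures }Q\text{ and all }\delta>0,\tag{2}$$
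*and $\sup_\theta\mathbb E_\theta\,h(\hat f_n,f_\theta)\le Cn^{-1/(2+\gamma)}$.*

*Proof. Step 1.* We first show that, for every finite $R$,
$$H\Big(\delta,\Big\{f\in\mathcal F:\int f\,dR\le1\Big\},R\Big)\le C\delta^{-\gamma}.\tag{3}$$
Let $\rho(y)=\int k_y\,dR$, $S_0=\{\rho\le1\}$, and $S_i=\{2^{i-1}<\rho\le2^i\}$ for $i\ge1$. Only finitely many of these sets are non-empty.

If $\int f_\theta\,dR\le1$, then $\theta(S_i)\le2^{1-i}$. Hence $\int_{S_i}k_y\,d\theta$ lies in the $L_2(R)$-closure of $2^{1-i}\operatorname{aconv}(\mathcal K_{R/2^i})$. Since $\|\cdot\|_R=2^{i/2}\|\cdot\|_{R/2^i}$, that set has $\delta_i$-entropy at most $A(2^{i/2-1}\delta_i)^{-\gamma}$ in $L_2(R)$. Take $\delta_i=(1-2^{-1/4})2^{-i/4}\delta$. Adding the radii and adding the entropies gives (3).

*Step 2.* Let $\mathcal S\subset\mathcal F$ be such that $\mathcal S^{1/2}$ has $L_2(Q)$-diameter at most $\delta$. Fix $u\in\mathcal S$ and put
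$$dR=\frac{dQ}{4(u+\delta^2)}.$$
The inequality $f\le2u+2(\sqrt f-\sqrt u)^2$ shows that $\int f\,dR\le1$ for every $f\in\mathcal S$.

For $f,f'\in\mathcal S$, let $G=\{\max(f,f')\le(u+\delta^2)/32\}$. On $G$, the inequality $u\le2f+2(\sqrt f-\sqrt u)^2$ gives
$$\tfrac{15}{16}(u+\delta^2)\le\delta^2+2(\sqrt f-\sqrt u)^2,$$
so $\int_G(u+\delta^2)\,dQ\le4\delta^2$. Bound $(\sqrt f-\sqrt{f'})^2$ by $\max(f,f')$ on $G$, and by $(f-f')^2/\max(f,f')$ elsewhere. This yields
$$\|\sqrt f-\sqrt{f'}\|_Q^2\le\frac{\delta^2}{8}+128\|f-f'\|_R^2 .$$
The right side is at most $\delta^2/4$ when $\|f-f'\|_R\le\delta/32$. By (3), therefore, $\mathcal S^{1/2}$ splits into at most $\exp(C\delta^{-\gamma})$ sets of diameter at most $\delta/2$.

Apply this repeatedly, starting from $\mathcal F^{1/2}$, whose diameter is at most $\sqrt B$. We obtain $H(\delta,\mathcal F^{1/2},Q)\le C\sum_{j\ge1}(2^j\delta)^{-\gamma}$, which is (2).

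*Step 3.* We now use the convexity argument of [5] and a standard way of bounding local Rademacher averages (see [7]). The suprema below are measurable after completion, because $f_\theta(x)$ is jointly measurable and $\theta$ ranges over a Polish space.

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. With $0/0=0$, put
$$g_f=\frac{f-f_0}{f+f_0},\qquad\Delta(f)=\int\frac{(f-f_0)^2}{f+f_0}\,d\mu\ \ge\ 2h^2(f,f_0).$$
Then $|g_f|\le1$, $Pg_f=-\Delta(f)/2$ and $Pg_f^2\le\Delta(f)$. Comparing the likelihoods of $\hat f_n$ and $(\hat f_n+f_0)/2$, and using $\log z\le z-1$, we get $P_ng_{\hat f_n}\ge-1/n$. Thus
$$\tfrac12\Delta(\hat f_n)\le(P_n-P)g_{\hat f_n}+1/n.\tag{4}$$

Let $M=P_n(1/f_0)$, so that $\mathbb EM\le\mu(\mathcal X)$. The function $s\mapsto(s^2-1)/(s^2+1)$ is 2-Lipschitz. Hence (2), with $dQ=dP_n/(Mf_0)$, bounds the $L_2(P_n)$-entropy of $\{g_f\}$ by $C(\sqrt M/\delta)^\gamma$. For independent random signs $e_i$, define
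$$S(t)=\mathbb E\sup_{\Delta(f)\le t^2}\Big|\frac1n\sum_ie_ig_f(X_i)\Big|,\qquad\sigma^2=\sup_{\Delta(f)\le t^2}P_ng_f^2 .$$
Symmetrization and contraction give $\mathbb E\sigma^2\le t^2+8S(t)$. By Dudley's entropy bound (see [11]) and Hölder's inequality,
$$S(t)\le Cn^{-1/2}\,\mathbb E\big[M^{\gamma/4}\sigma^{1-\gamma/2}\big]\le Cn^{-1/2}\big(t^2+8S(t)\big)^{(2-\gamma)/4}.$$
Put $\tau=n^{-1/(2+\gamma)}$. Treating the cases $S(t)\le t^2$ and $S(t)>t^2$ separately, we find that $S(t)\le Ct^2(\tau/t)^{1+\gamma/2}$ for $t\ge\tau$.

For $t\ge4\tau$ we have $1/n\le t^2/16$. So (4), symmetrization and Markov's inequality give
$$\mathbb P\big(t/2<\Delta(\hat f_n)^{1/2}\le t\big)\le32S(t)/t^2\le C(\tau/t)^{1+\gamma/2}.$$
Multiplying by $t$ and summing over $t=2^j\tau$, $j\ge2$, shows that $\mathbb E\Delta(\hat f_n)^{1/2}\le C\tau$. □

The next lemma will be used to verify (1). It adapts the multiscale arguments of [1, 2, 10]. We prove it because the sets $\mathcal Y_R$ may be very irregular, and the interpolation nodes must be chosen inside them.

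Fix $p\ge0$, and let $\Pi$ be the space of polynomials of degree at most $p$ on $\mathbb R^d$. A finitely supported signed measure is called *balanced* if it annihilates $\Pi$ and has total variation at most 1. For a family $(v_y)$ we write $v_\xi=\int v_y\,d\xi(y)$.

**Lemma 1.** *Let $T\subset\mathbb R^d$ be bounded, $s>0$, and $\|v_y\|_R\le L$ for $y\in T$. Let $\mathcal P_0,\mathcal P_1,\dots$ be successively finer partitions of $T$ with $\#\mathcal P_l\le L2^{ld}$. Suppose that $\|v_\xi\|_R\le L2^{-ls}$ for every balanced $\xi$ supported in one cell of $\mathcal P_l$. Then*
$$H(\delta,\operatorname{aconv}\{v_y:y\in T\},R)\le C\delta^{-2d/(2s+d)}\quad\text{for all }\delta>0,$$
*where $C$ depends only on $L,p,d,s$.*

*Proof.* Let $D=\dim\Pi$. For a cell $I$, take a basis $\pi_1,\dots,\pi_{D'}$ of the restrictions of $\Pi$ to $I$. Choose nodes $y_1,\dots,y_{D'}\in I$ at which $|\det(\pi_i(y_j))|$ is at least half of its supremum. By Cramer's rule, the corresponding Lagrange functions are bounded by 2 on $I$. So for $y\in I\in\mathcal P_l$ there is a measure $\xi_{l,y}$ on the nodes of $I$, of total variation at most $2D$, which integrates every $\pi\in\Pi$ to $\pi(y)$. By the hypothesis, $v_{\xi_{l,y}}\to v_y$, and therefore
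$$v_y=v_{\xi_{0,y}}+\sum_{l\ge1}v_{\xi_{l,y}-\xi_{l-1,y}}.$$

For $I\in\mathcal P_l$, $l\ge1$, consider the measures that annihilate $\Pi$ and are carried by the nodes of $I$ and of its parent. They form a space of dimension at most $2D$. An Auerbach basis for the total variation norm consists of balanced measures. In this basis, the coefficients of $\xi_{l,y}-\xi_{l-1,y}$ have absolute sum at most $8D^2$. Consequently,
$$\operatorname{aconv}\{v_y:y\in T\}\subset\sum_{l\ge0}\operatorname{aconv}(W_l),$$
where $W_l$ has at most $N_l=\lceil C2^{ld}\rceil$ elements, each of norm at most $b_l=C2^{-ls}$.

We apply Maurey's sampling argument. An element of $\operatorname{aconv}(W_l)$ is the mean of a random vector with values in $\pm W_l\cup\{0\}$. It therefore lies within $b_l/\sqrt m$ of an average of $m$ such values. There are at most $\binom{2N_l+m}{m}$ averages. Recall that $\log\binom{a+b}{a}\le a\log(e+eb/a)$.

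Fix an integer $J\ge0$ and put $\eta=2^{-J(s+d/2)}$.

- For $l\le J$, take $m=\lceil2^{Jd+4s(J-l)}\rceil$. The radius is at most $C\eta2^{-s(J-l)}$, and the entropy at most $C2^{ld}(1+J-l)$.
- For $l>J$, take $m=\lfloor2^{Jd-s(l-J)}\rfloor$, using the single centre 0 if $m=0$. The radius is at most $C\eta2^{-s(l-J)/2}$, and the entropy at most $C2^{Jd-s(l-J)}(l-J)$.

Summing over $l$ gives entropy at most $C2^{Jd}$ at radius $C\eta$. This proves the bound for $\delta<L$. For $\delta\ge L$ the entropy is zero. □

## 2. CONVOLUTION MODEL WITH A HÖLDER KERNEL

Non-negativity of the kernels enters through one observation. If $\xi$ is a balanced measure on $\mathcal Y_R$ and $v_\xi=\int k_y\,d\xi$, then $\int|v_\xi|\,dR\le1$. Hence
$$\|v_\xi\|_R^2\le\|v_\xi\|_\infty\int|v_\xi|\,dR\le\|v_\xi\|_\infty,\tag{5}$$
whatever the mass of $R$. Translation plays no role here, so we prove Theorem 1(a) for $r=0$ in a more general form.

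**Theorem 3.** *Let $\mathcal Y=[0,1]^d$ and $\alpha>0$. Suppose that, for every $x$, the function $y\mapsto k_y(x)$ has an extension with $\mathrm{Lip}_\alpha$-norm at most $L(x)$, where $\int L\,d\mu<\infty$. Then*
$$\sup_\theta\mathbb E_\theta\,h(\hat f_n,f_\theta)\le Cn^{-(\alpha+d)/(2\alpha+4d)}.$$

*Proof.* Restrict $\mathcal X$ to $\{0<L<\infty\}$, and replace $d\mu$ by $L\,d\mu$ and $k_y$ by $k_y/L$. This affects neither the likelihood ratios nor $h$. So we may assume that $\mu$ is finite and $L$ is constant, as is already the case in the convolution model.

Apply Lemma 1 with $T=\mathcal Y_R$, $v_y=k_y$ and $p=\lceil\alpha\rceil$, letting $\mathcal P_l$ be induced by the dyadic cubes of side $2^{-l}$. For $y\in T$ we have $\|k_y\|_R^2\le\|k_y\|_\infty\le C$. For a balanced $\xi$ in one cell, Taylor's formula gives $\|v_\xi\|_\infty\le C2^{-l\alpha}$. By (5), the lemma applies with $s=\alpha/2$. Thus (1) holds with $\gamma=2d/(\alpha+d)$, and Theorem 2 completes the proof. □

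The same observation shows what follows from a covering bound in the supremum norm, the assumption at issue in [8].

**Corollary 1.** *Let $\mu$ be finite and $\mathcal K$ uniformly bounded. Suppose that, for some $w>0$ and all $\delta\in(0,1)$, the class $\mathcal K$ is covered by $A\delta^{-w}$ supremum norm balls of radius $\delta$. Then*
$$\sup_\theta\mathbb E_\theta\,h(\hat f_n,f_\theta)\le Cn^{-(1+w)/(2+4w)}.$$

*Proof.* The class $\mathcal K_R$ is bounded in $L_2(R)$ uniformly in $R$, and $\|k-k'\|_R^2\le2\|k-k'\|_\infty$ on it. Hence $N(\delta,\mathcal K_R,R)\le C\delta^{-2w}$ for $\delta<1$. By the Ball–Pajor theorem [1, 11], a bounded subset of a Hilbert space with covering numbers $O(\delta^{-v})$ has an absolutely convex hull of entropy $O(\delta^{-2v/(2+v)})$, with a constant depending only on these bounds. So (1) holds with $\gamma=2w/(1+w)$. □

For comparison, if nothing is known about $f_0$, the theorem of [5] (Theorem 1 in [8]) is applied with $\rho_n^2\asymp1/\sigma_n$ and a truncation error of order $\sigma_n$. It then gives the smaller exponent $(2+w)/(4+6w)$. For $w=1$ this is $3/10$, in place of the sharp value $1/3$.

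## 3. CONVOLUTION MODEL WITH A PIECEWISE MONOTONIC KERNEL OR DERIVATIVE

Let $d=1$, $r\ge1$ and $k_0\in\mathcal M(\alpha,r)$. The $r$-th distributional derivative of $k_0$ is a finite signed measure $\nu$. We shall use the shape of $k_0$ to make the factor $\int|v_\xi|\,dR$ in (5) small as well.

**Lemma 2.** *There are $\delta_0>0$ and $C$ such that, whenever $0<v-u\le\delta_0$,*
$$\int_{(u,v)}\min(t-u,v-t)^{r-1}\,d|\nu|(t)\le C\big(k_0(u)+k_0(v)\big).\tag{6}$$

*Proof.* Since $\nu$ has compact support, it suffices to prove (6) for $u,v$ in a small neighbourhood of an arbitrary point. Translate that point to 0. Let $\pi_+$ and $\pi_-$ be the one-sided Taylor polynomials of $k_0$ at 0, of degree at most $r-1$. As $v\downarrow0$,
$$k_0(v)=\pi_+(v)+o(v^{r-1}),\qquad V(v):=\int_{(0,v)}(v-t)^{r-1}d|\nu|(t)=o(v^{r-1}).$$

If $\pi_+\ne0$, its lowest non-zero coefficient is positive, because $k_0\ge0$. Then $k_0(v)\ge cv^{r-1}$ for small $v>0$. If $\pi_+=0$, then $k_0^{(r-1)}$ has right limit 0 and is monotonic in a right neighbourhood of 0. It must be non-decreasing there, again because $k_0\ge0$, and Taylor's formula gives $V(v)\le(r-1)!\,k_0(v)$.

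In both cases $V(v)\le Ck_0(v)$. This bounds the part of the integral in (6) where $t>0$. By symmetry, the part where $t<0$ is at most $Ck_0(u)$.

Finally, suppose that $u<0<v$ and $\nu\{0\}\ne0$. Then $\pi_+\ne\pi_-$, so one of them is non-zero. By the above, $\min(|u|,v)^{r-1}\le C(k_0(u)+k_0(v))$, which bounds the contribution of the atom. □

**Lemma 3.** *Condition (1) holds with $\gamma=2/(\alpha+r+1)$.*

*Proof.* Divide $[0,1]$ into finitely many intervals of length at most $\delta_0$, and let $T$ be the intersection of $\mathcal Y_R$ with one of them. The absolutely convex hull of a finite union is contained in the sum of the hulls. It is therefore enough to treat $v_y=k_y$, $y\in T$. These functions satisfy $\|v_y\|_R^2\le\|k_0\|_\infty$.

We may assume that $a=\inf T<b=\sup T$. Put $\ell(z)=\min(z-a,b-z)$. Let $\lambda$ be the image of $R\otimes|\nu|$ under $(x,t)\mapsto x-t$, and define $d\Lambda=\ell^{r-1}d\lambda$ on $(a,b)$.

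For $y_1<y_2$ in $T$, apply (6) with $u=x-y_2$ and $v=x-y_1$, and integrate with respect to $R$. By the definition of $\mathcal Y_R$,
$$\int_{(y_1,y_2)}\min(z-y_1,y_2-z)^{r-1}d\lambda(z)\le C .$$
Letting $y_1\to a$ and $y_2\to b$ within $T$ gives $\Lambda(a,b)\le C$, with a constant independent of $R$.

For $m\ge1$, cut $[a,b]$ at the points
$$a+\frac{b-a}{2}\Big(\frac im\Big)^2,\qquad b-\frac{b-a}{2}\Big(\frac im\Big)^2,\qquad i=0,\dots,m,$$
and at the quantiles of $\Lambda$ of orders $1/m,\dots,(m-1)/m$. As in [8], atoms cause no difficulty if the cut points are treated separately. Our cells are thus the cut points and the open intervals between them. Each open cell $I$ satisfies
$$|I|\le\frac1m,\qquad\Lambda(I)\le\frac Cm,\qquad|I|\min(|I|,\ell(z))\le\frac{5\ell(z)}{m^2}\quad(z\in I).\tag{7}$$
To check the last inequality, note that $|I|\le m^{-2}$ within the two outermost grid intervals. Between the grid points numbered $i$ and $i+1$, where $i\ge1$, we have $|I|^2/\ell(z)\le(2i+1)^2/(2i^2m^2)$.

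Take $p=\lceil\alpha\rceil\ge r-1$. A balanced measure on a single point is zero, so let $\xi$ be balanced and supported in $T\cap I$, with $I$ an open cell. We claim that
$$|v_\xi(x)|\le\int\mathbf 1_I(x-t)\min(|I|,\ell(x-t))^{r-1}\,d|\nu|(t).\tag{8}$$
For $r=1$, this holds because the oscillation of $k_0$ on $x-I$ is at most $|\nu|(x-I)$. For $r\ge2$,
$$v_\xi(x)=\frac1{(r-1)!}\int\Psi(x-t)\,d\nu(t),\qquad\Psi(z)=\int(z-y)_+^{r-1}d\xi(y).$$
Since $\xi$ annihilates $\Pi$, we also have $|\Psi(z)|=|\int(y-z)_+^{r-1}d\xi(y)|$. Hence $\Psi$ vanishes outside $I$, and $|\Psi(z)|\le\operatorname{dist}(z,\partial I)^{r-1}$ on $I$. This gives (8).

The assumption $k_0\in\mathrm{Lip}_\alpha$ gives $\|v_\xi\|_\infty\le C|I|^\alpha$. Using (8), then (7) and $\alpha\ge r-1$, we obtain
$$\begin{aligned}\|v_\xi\|_R^2&\le C|I|^{\alpha-r+1}\int_I\big(|I|\min(|I|,\ell)\big)^{r-1}d\lambda\\&\le Cm^{-(\alpha-r+1)}\,m^{-2(r-1)}\,\Lambda(I)\le Cm^{-(\alpha+r)}.\end{aligned}$$
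Let $\mathcal P_l$ be the partition of $T$ generated by all the cuts for $m=1,2,4,\dots,2^l$. These partitions are successively finer, and $\#\mathcal P_l\le C2^l$. Lemma 1 now applies with $s=(\alpha+r)/2$. □

Lemma 3 and Theorem 2 complete the proof of Theorem 1(a). Note that (2), with $\gamma=2/\beta$, has been obtained for every kernel in $\mathcal M(\alpha,r)$.

## 4. CONVOLUTION MODEL WITH A LEAST FAVOURABLE KERNEL

We use Fano's inequality in the manner of Yang and Barron [13].

**Lemma 4.** *Suppose that $H(\delta,\mathcal F^{1/2},\mu)\le C\delta^{-2/\beta}$ for all $\delta>0$. There is a constant $C_0$ with the following property. If $\theta_1,\dots,\theta_N\in\Theta_0$, the densities $f_{\theta_i}$ are at mutual Hellinger distances at least $2\eta$, and $\log N\ge C_0n^{1/(\beta+1)}$, then every estimator satisfies*
$$\frac1N\sum_{i=1}^N\mathbb P_{\theta_i}\big(h(\tilde f_n,f_{\theta_i})\ge\eta\big)\ge\tfrac12 .$$

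*Proof.* We have $\tau_n^{-2/\beta}=n\tau_n^2=n^{1/(\beta+1)}$. Among the $f_{\theta_i}$, choose a $\tau_n$-net with at most $\exp(Cn^{1/(\beta+1)})$ elements. The ratios of these densities are at most 3, so their Kullback–Leibler divergences are at most $Ch^2$.

Let $\bar P$ be the average, over the net, of the laws of the sample. Under each $\theta_i$, the law of the sample has divergence at most $Cn^{1/(\beta+1)}$ from $\bar P$. The same quantity then bounds the mutual information between a uniformly chosen $i$ and the sample. Fano's inequality gives the result. □

*Proof of Theorem 1(b) and (c).* The $r$-th derivative of our kernel will have narrow bumps accumulating at the edge of the support. Each bump is far from its neighbours, compared with its width.

*The kernel.* Fix a $C^\infty$ density $\phi$ supported in $(0,1)^d$, and write $\mathbf e=(1,\dots,1)$. For $j\ge10$, let $a_j=1/j$ and $b_j=a_j-a_{j+1}$. Let $0<w_j\le2^{-j}$ be a decreasing sequence, to be chosen later. Then $4w_j\le b_j$. Define
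$$q(x)=\sum_{j\ge10}j^{-2}w_j^{\alpha-r}\,\phi\Big(\frac{x-a_j\mathbf e}{w_j}\Big).$$
For $r=0$, let $k_0$ be proportional to $q$. For $r\ge1$, let $k_0$ be proportional to $\chi\,\mathcal I^rq$. Here $\mathcal I$ is integration from $-\infty$, and $\chi\in\mathrm{Lip}_{\alpha+1}$ is non-negative and piecewise polynomial, equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$.

The functions $w^\alpha\phi(\cdot/w)$ are bounded in $\mathrm{Lip}_\alpha$ uniformly in $w\le1$. For $r\ge1$, the same is true of $w^{\alpha-r+1}(\mathcal I\phi)(\cdot/w)$ in $\mathrm{Lip}_{\alpha-r+1}$. Since $\sum j^{-2}<\infty$, it follows that $k_0\in\mathrm{Lip}_\alpha$. For $r\ge1$, the derivative $k_0^{(r-1)}$ is continuous, non-decreasing up to $1/2$, and piecewise polynomial afterwards. Thus $k_0\in\mathcal M(\alpha,r)$.

*The mixing distributions.* Let $\psi$ be a multiple of $\partial_1^{r+1}\phi$ with $\|\psi\|_\infty=1$. Put
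$$M_j=\Big\lfloor\frac{b_j}{4w_j}\Big\rfloor,\qquad m_j=M_j^d\asymp(j^2w_j)^{-d}.$$
For a binary vector $\omega$ indexed by $i\in\{0,\dots,M_j-1\}^d$, let
$$u_{j,\omega}(y)=j^{-2}\sum_i\omega_i\,\psi(y/w_j-2i).$$
By the Varshamov–Gilbert bound, there is a set $\Omega_j$ of at least $2^{m_j/8}$ such vectors, any two of which differ in at least $m_j/8$ places. For every choice of $\omega^j\in\Omega_j$, the function
$$g=1+\sum_{j\ge10}u_{j,\omega^j}\tag{9}$$
is the density on $[0,1]^d$ of a member of $\Theta_0$.

*Separation.* Consider the cube $U_j=a_j\mathbf e+[0,b_j/2]^d$. On $U_j$, neither $\chi$ nor the terms of $q$ with index less than $j$ affect $k_0*g$. Bounding the remaining terms by their integrals, and using $\alpha-r+d\ge0$, we get
$$k_0*g\le C\sum_{l\ge j}l^{-2}w_l^{\alpha-r+d}\le Cw_j^{\alpha-r+d}\quad\text{on }U_j.\tag{10}$$

On $U_j$, the function $k_0*u_{j,\omega}$ is a fixed multiple of $q*\mathcal I^ru_{j,\omega}$, where $\mathcal I^0$ is the identity. Moreover, $\mathcal I^ru_{j,\omega}$ is supported in $[0,b_j/2]^d$. Since $a_{j+1}+w_j+b_j/2<a_j$, only the $j$-th term of $q$ contributes. Therefore
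$$k_0*u_{j,\omega}(x)=\pm c\,j^{-4}w_j^{\alpha+d}\sum_i\omega_i\,(\phi*\partial_1\phi)\Big(\frac{x-a_j\mathbf e}{w_j}-2i\Big),\qquad x\in U_j.\tag{11}$$
The summands have disjoint supports contained in $U_j$, and $\phi*\partial_1\phi\not\equiv0$.

Let $g\ne g'$ be of the form (9) and differ only in $\omega^j$. By (10) and (11),
$$h^2(k_0*g,k_0*g')\ge c\,\frac{j^{-8}w_j^{2\alpha+2d}\,m_jw_j^d}{w_j^{\alpha-r+d}}\ge c\,j^{-8-2d}w_j^{d\beta}.$$
So these densities are at distance at least $2\eta_j$, where
$$\eta_j=c\,j^{-\kappa}m_j^{-\beta/2},\qquad\kappa=4+d+d\beta .$$

Now draw the $\omega^j$ independently and uniformly from the sets $\Omega_j$. The entropy assumption of Lemma 4 follows from (2). Applying that lemma conditionally on $(\omega^l)_{l\ne j}$, we obtain, for a constant $C_1$ depending on the kernel,
$$\mathbb E_\omega\,\mathbb P_g\big(h(\tilde f_n,k_0*g)\ge\eta_j\big)\ge\tfrac12\quad\text{whenever }m_j\ge C_1n^{1/(\beta+1)}.\tag{12}$$

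*Choice of the widths.* For (c), take $w_j=2^{-j}$, and let $j$ be the least index allowed in (12). For large $n$ we have $j\le C\log n$ and $m_j\le Cn^{1/(\beta+1)}$. Hence $\eta_j\ge c\,\tau_n(\log n)^{-\kappa}$.

For (b), choose integers $n_j$ increasing so fast that
$$\varepsilon_{n_j}\le2^{-j}\qquad\text{and}\qquad w_j:=j^{-3}n_j^{-1/(d\beta+d)}\le2^{-j}.$$
Then $m_j\asymp j^dn_j^{1/(\beta+1)}$. For large $j$, therefore, (12) applies with $n=n_j$, and
$$\eta_j\ge c\,j^{-\kappa-d\beta/2}\,\tau_{n_j}\ge\varepsilon_{n_j}\tau_{n_j}.$$
By the reverse Fatou lemma,
$$\mathbb E_\omega\limsup_{j\to\infty}\mathbb P_g\big(h(\tilde f_{n_j},k_0*g)\ge\varepsilon_{n_j}\tau_{n_j}\big)\ge\tfrac12 .$$
Some realization of $g$ thus has the required property. □

**Remark.** With $d=1$ and $\alpha=r=0$, the same construction gives a continuous kernel of bounded variation. In that case $H(\delta,\mathcal F,\mu)\le C/\delta$, by the entropy bound for monotonic functions [8, Lemma 1]. Since $h^2(f,f')\le C\|f-f'\|_\mu$, Lemma 4 applies with $\beta=1$. So (b) and (c) hold for continuous kernels of bounded variation with $\tau_n=n^{-1/4}$. Piecewise monotonicity therefore cannot be weakened to bounded variation in Theorem 1(a).

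## 5. CONVOLUTION MODEL WITH A PIECEWISE POLYNOMIAL KERNEL

For piecewise polynomial kernels the lower bound needs no slowly vanishing factor.

**Theorem 4.** *Let $d=1$, and let $k_0$ be piecewise polynomial with finitely many knots, its value at each knot lying between the one-sided limits. Let $r\ge1$ be the least integer for which $k_0^{(r-1)}$ has a jump. Then*
$$\inf_{\tilde f_n}\sup_{\theta\in\Theta_0}\mathbb E_\theta\,h(\tilde f_n,f_\theta)\ \asymp\ \sup_\theta\mathbb E_\theta\,h(\hat f_n,f_\theta)\ \asymp\ n^{-r/(2r+1)}.$$

*Proof.* Since $k_0\in\mathcal M(r-1,r)$, the upper bound is Theorem 1(a) with $\beta=2r$.

Let $p$ be the largest degree of a piece. Almost everywhere,
$$k_0(x)=\sum_z\sum_{l=r-1}^pc_{z,l}\frac{(x-z)_+^l}{l!},$$
where $z$ runs over the knots, and $c_{z_0,r-1}\ne0$ for some knot $z_0$. With $\phi$ as in Section 4, put $\psi=c\phi^{(p+1)}$, where $c$ is chosen so that $\|\psi\|_\infty=1/2$. Then
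$$\big(k_0*\psi(\cdot/w)\big)(x)=c\sum_z\sum_{l=r-1}^pc_{z,l}\,w^{l+1}\phi^{(p-l)}\Big(\frac{x-z}{w}\Big).\tag{13}$$

Fix $b\in(0,1)$ smaller than all distances between knots. Let $w=b/m$, and consider the densities
$$g_\omega(y)=1+\sum_{i=0}^{m-1}\omega_i\,\psi(y/w-i),$$
with $\omega$ in a Varshamov–Gilbert subset of $\{0,1\}^m$. On $(z_0,z_0+b)$, only the knot $z_0$ contributes to $k_0*(g_\omega-g_{\omega'})$. For large $m$, the term $l=r-1$ in (13) dominates in $L_2(\mu)$. Each place where $\omega$ and $\omega'$ differ thus adds at least $cw^{2r+1}$ to the squared $L_2(\mu)$-distance.

The mixtures are uniformly bounded, so their Hellinger distances are at least $cm^{-r}$. It remains to apply Lemma 4 with $m=\lceil Cn^{1/(2r+1)}\rceil$ and $C$ large. □

Both kernels of [8] have $r=1$. For them the factor $(\log n)^{1/6}$ and the assumptions on $\theta$ can be dropped, while no estimator improves on $n^{-1/3}$ uniformly over $\Theta_0$. The triangular and Epanechnikov kernels have $r=2$, and their rate is $n^{-2/5}$.
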